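# Covering Numbers Determine the Order of Distributed Optimal Steady-State Regulators up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study how many states a network needs to track a moving optimal allocation exactly. The $N$ agents are single-input single-output linear systems on a connected undirected graph. They have private costs, demands generated by neutrally stable exosystems, and Lipschitz controllers with one-hop messages. Let $\gamma_m$ be the least number of balls of radius $m$ that cover the graph. For agents of bounded dimension and a nonconstant total demand, the least closed-loop order is $\Theta(\sum_{m\ge0}(\gamma_m-1))$. This is $\Theta(N\log N)$ on paths and rings and $\Theta(N)$ on square grids. The lower bound covers nonlinear and time-varying controllers. It is attained by a periodic output feedback that converges exponentially. This design needs a known graph, known models without imaginary zeros, the usual disturbance rejection conditions, and sufficiently smooth strongly convex costs, with known bounds on costs and demands. It allows non-minimum-phase agents and unbounded disturbances. We also show that reproducing the scalar output of an observable, neutrally stable leader of order $q$ at every agent takes $\Theta(\sum_{m<q}(\gamma_m-1))$ states. Here $O(1+\log q)$ states per agent suffice on every graph, in place of a full copy of the leader.

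**Keywords**: optimal steady-state regulation, resource allocation, internal model principle, minimal order, non-minimum-phase agents

## 1 Introduction

Embedded control is a standard way to bring a network of high-order agents to an optimal operating point. A distributed generator produces the optimal reference, and each agent tracks it. Tang [1] developed this approach for resource allocation among general linear agents with exosystem-generated disturbances. The demands in [1] are constant, and the generator has three states per agent on every graph.

In applications such as economic dispatch, the demands oscillate. The optimal steady state is then a trajectory. It depends on the private costs of all agents, and for non-quadratic costs it generally contains infinitely many harmonics. By the internal model principle [2], a regulator must be able to generate its steady state. For a network this raises a quantitative question: how much of the model has to be stored, and where?

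The usual answer is a full copy at every agent. The distributed observer of [3] gives each follower $q$ states for a leader of order $q$. Under diffusive coupling, an internal model in every agent is necessary [4]. Replicated models also underlie optimal flow control [5] and model-based dynamic average consensus [6], while sliding modes avoid them by using discontinuous feedback [7]. For centralized time-varying optimization, an internal model principle is proved in [8]. Optimal steady-state regulation of a single plant is solved in [9] under immersion and minimum-phase assumptions. The minimal regulator order for a single plant is studied in [10]. To our knowledge, the dependence of the minimal order on the graph has not been determined for either the allocation problem or leader-following.

This paper determines it up to constant factors. Let $\gamma_m$ be the least number of balls of radius $m$ that cover a connected graph with $N\ge2$ nodes, and put

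$$\Gamma_q=\sum_{m=0}^{q-1}(\gamma_m-1),\qquad \Gamma=\Gamma_N .$$

Roughly, the $m$-th derivative of the common signal has to be stored within distance $m$ of every agent, and this is enough. The contributions, all for Lipschitz controllers with one-hop messages, are as follows.

- Under the assumptions of Section 2, optimal steady-state regulation with oscillating demands and private costs is solved with $O(\bar n\Gamma)$ states, where $\bar n$ bounds the dimensions of the local models (Theorem 1). Non-minimum-phase agents are included, although their steady states depend on future optimal prices.
- If the total demand can be nonconstant, every solution has at least $\Gamma/192$ states (Theorem 2). Thus one sinusoidal demand already rules out a bounded number of states per agent on long paths.
- The scalar output of an observable, neutrally stable leader of order $q$ can be reproduced at all agents with $\Theta(\Gamma_q)$ states and no fewer (Theorem 3). The observer attaining this is linear and time-invariant, with at most $17+9\log_4q$ states per agent.

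Several tools are borrowed. The nested clusters follow Christ [11]. Prefiltering a feedforward cascade appears in dynamic average consensus [6]. We also use prediction–correction [12], stable inversion [13] and systolic filters [14]. The lower bound combines a propagation estimate of Lieb–Robinson type [15] with an entropy count over scales, similar in spirit to [16].

Section 2 states the problem, and Section 3 builds the communication structure. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats leader-following. Examples and conclusions follow in Sections 7 and 8.

*Notations:* $\mathcal B(i,m)$ is the set of nodes within distance $m$ of node $i$, and $\Delta$ is the diameter of the graph. Note that $\Gamma_q\ge N-1\ge\Delta$. We write $\mathcal D=1+d/dt$. For two signals, $a\simeq b$ means that $a(t)-b(t)\to0$ exponentially.

## 2 Problem formulation

Consider the agents

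$$\dot x_i=A_ix_i+B_iu_i+E_i\omega_i,\quad y_i=C_ix_i,\quad \dot\omega_i=S_i\omega_i,\qquad i=1,\dots,N, \tag{1}$$

with scalar $u_i$ and $y_i$. The disturbances $\omega_i$ may be unbounded. Agent $i$ has the demand

$$d_i=F_iv_i,\qquad \dot v_i=W_iv_i,\qquad \|v_i(0)\|\le1, \tag{2}$$

where $W_i$ is skew-symmetric and $(F_i,W_i)$ is observable. The dimensions of $x_i$, $\omega_i$ and $v_i$ are at most $\bar n$. The desired output $y^*(t)$ solves

$$\text{minimize }\sum_{i=1}^Nf_i(y_i)\quad\text{subject to }\sum_{i=1}^Ny_i=d(t):=\sum_{i=1}^Nd_i(t). \tag{3}$$

**Assumption 1.** The communication graph is undirected and connected, and $N\ge2$.

**Assumption 2.** Constants $0<\underline h<\bar h$, $\bar c>0$ and an integer $J\ge7\Delta+\bar n+3$ are given. Each cost lies in the class $\mathcal F$ of $C^J$ functions $f:\mathbb R\to\mathbb R$ satisfying

$$\underline h\le f''\le\bar h,\qquad |f'(0)|\le\bar c,\qquad |f^{(j)}|\le\bar c\quad(3\le j\le J).$$

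**Assumption 3.** Each $(C_i,A_i,B_i)$ is minimal and has no zero on the imaginary axis. The joint state $(x_i,\omega_i)$ is detectable from $y_i$. There are matrices $\Pi_i,U_i$ with

$$\Pi_iS_i=A_i\Pi_i+B_iU_i+E_i,\qquad C_i\Pi_i=0 .$$

The graph, the matrices and the constants above are *public*. The cost $f_i$ is known only to agent $i$, which measures $y_i$ and $d_i$.

Call a map *regular* if it is continuous and, on bounded sets of its arguments other than $t$, it is bounded and Lipschitz in those arguments uniformly in $t$. We consider controllers

$$\dot\xi_i=\Xi_i(t,\xi_i,y_i,d_i,m_{[i]}),\quad u_i=\Upsilon_i(t,\xi_i,y_i,d_i,m_{[i]}),\quad m_i=H_i(t,\xi_i,y_i,d_i) \tag{4}$$

with regular maps. Here $m_{[i]}$ collects the messages of the neighbors of agent $i$. Messages may have any fixed finite dimension.

A *design* assigns a controller (4) to each agent $i$ from the public data and $f_i$ alone. It *solves the problem* if the following hold for all costs in $\mathcal F$ and all initial states allowed by (2):

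- solutions exist on $[0,\infty)$, and they are bounded when the disturbances vanish;
- $y_i(t)-y_i^*(t)\to0$ for every $i$.

Its *order* is the supremum over costs of $\sum_i(\dim x_i+\dim\xi_i)$.

**Remark 1.** As in [1, 3], a message is a function of the sender's own variables, so nothing is relayed instantaneously over several edges. Regularity excludes sliding modes and gains that grow without bound in time. The lower bounds use both restrictions. Privacy here concerns the information available for designing each controller, and no secrecy of the messages is claimed.

## 3 Multiscale Relays and Problem Conversion

Let $\phi_i=(f_i')^{-1}$ and $\Phi=\sum_i\phi_i$. The optimality conditions for (3) are

$$y_i^*=\phi_i(\lambda^*),\qquad \Phi(\lambda^*)=d,\qquad\text{where } N/\bar h\le\Phi'\le N/\underline h. \tag{5}$$

These signals are defined for all real $t$. The public data bound $\phi_i^{(j)}$ for $1\le j<J$, and they bound the price $\lambda^*$ and its derivatives of order less than $J$. Fix a public $\Lambda$ with $|\lambda^*|\le\Lambda-1$.

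Following the embedded approach, we separate the generation of $\lambda^*$ from local tracking. Agent 1 will generate the price. This section shows how to move signals to and from that agent with few states.

Let $\mathcal V_0$ be the set of all nodes. For $k\ge1$, let $\mathcal V_k$ be a maximal subset of $\mathcal V_{k-1}$ that contains node 1 and has pairwise distances greater than $4^k$. Fix a shortest-path forest rooted at $\mathcal V_k$. It joins each $c\in\mathcal V_{k-1}$ to a nearest point of $\mathcal V_k$, at distance at most $4^k$.

The clusters of level 0 are the single nodes. The level-$k$ cluster with center $c\in\mathcal V_k$ is the union of the level-$(k-1)$ clusters whose centers are joined to $c$. Put

$$\nu_k=|\mathcal V_k|,\qquad R_k=\sum_{j=1}^k4^j,\qquad \Sigma_K=\sum_{k=0}^K4^k(\nu_k-1).$$

**Lemma 1.** The level-$k$ cluster with center $c$ contains $\mathcal B(c,4^k/6)$ and lies in $\mathcal B(c,R_k)$. If $4^K\le q<4^{K+1}$, then

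$$\Gamma_q/4\le\Sigma_K\le3\Gamma_q .$$

**Proof.** The outer inclusion follows by induction. The inner one is trivial for $k=0$. For $k\ge1$ and $i\in\mathcal B(c,4^k/6)$, the level-$(k-1)$ center of $i$ is within $4^k/6+R_{k-1}<4^k/2$ of $c$. Hence $c$ is its unique nearest point in $\mathcal V_k$.

The outer inclusion gives $\gamma_m\le\nu_k$ for $R_k\le m<R_{k+1}$. There are $4^{k+1}$ such integers, and $R_{K+1}>q$. Thus $\Gamma_q\le4\Sigma_K$.

A ball of radius $m\le4^k/2$ contains at most one point of $\mathcal V_k$, so $\nu_k\le\gamma_m$. For $k=0$, use $m=0$. For $1\le k\le K$, use the integers in $(4^{k-1}/2,4^k/2]$, of which there are at least $4^k/3$. These sets of integers are disjoint and lie below $q$. Summing gives $\Sigma_K\le3\Gamma_q$. ∎

Let $k^*\ge1$ be the first level with $\nu_{k^*}=1$, and set $R=R_{k^*}$. Then $4^{k^*-1}\le\Delta$, so

$$R<16\Delta/3,\qquad \Sigma_{k^*-1}\le3\Gamma. \tag{6}$$

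For $k<k^*$ and $c\in\mathcal V_k$, take the first $\lfloor4^k/2\rfloor$ edges of a shortest path from $c$ to another point of $\mathcal V_k$. We call this path the *tail* of $c$ at level $k$. Tails of the same level are disjoint, and each has more than $4^k/2$ nodes.

An agent *holds* a signal if that signal is a regular function of time, its controller state and its measurements. A *lag* is a scalar controller state obeying $\dot\xi=-\xi+g$, where $g$ is a linear combination of signals held by the agent or its neighbors. The output $o$ of a cascade of $r$ lags with continuous input $g$ satisfies $\mathcal D^ro=g$. In particular, the input $\mathcal D^rg$ gives $o\simeq g$.

**Lemma 2.** For $K\le k^*$, there is a feedforward network of lags in which a signal held by each level-$K$ center reaches every agent of its cluster through exactly $R_K$ lags. The network has at most $8\Sigma_{K-1}$ lags, and at most $9K$ at any agent.

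**Proof.** For $k=K,\dots,1$, we pass from $\mathcal V_k$ to $\mathcal V_{k-1}$ through exactly $4^k$ lags. Consider the forest paths joining $\mathcal V_{k-1}$ to $\mathcal V_k$. Place one lag at each non-root node of their union, driven by the signal of its parent. A center $c\in\mathcal V_{k-1}$ at depth $l$ then receives the signal through $l$ lags.

Place the remaining $n=4^k-l$ lags along a closed walk from $c$ in its level-$(k-1)$ tail, with pauses allowed. If $n\le8$, stay at $c$. Otherwise go out $\lceil n/8\rceil-1$ steps and return, adding pauses until there are $n$ lags with at most eight per node. The tail is long enough because it has more than $4^k/8$ nodes.

This stage uses at most nine lags per agent. Its total is at most $4^k\nu_{k-1}\le8\cdot4^{k-1}(\nu_{k-1}-1)$, since $\nu_{k-1}\ge2$. Now sum over $k$. ∎

For $K=k^*$ we call this network a *broadcast*. It connects agent 1 to every agent through exactly $R$ lags, and by (6) it has at most $24\Gamma$ states.

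The opposite direction is cheaper. Fix a shortest-path tree rooted at agent 1. Let $\ell_i\le\Delta$ be the depth of $i$, $\mathrm{ch}(i)$ its set of children and $\mathcal T_i$ its subtree. Suppose agent $i$ holds $\hat g_i\simeq\mathcal D^{\ell_i+1}g_i$, and run the *collector*

$$\dot\sigma_i=-\sigma_i+\hat g_i+\sum_{j\in\mathrm{ch}(i)}\sigma_j . \tag{7}$$

Induction from the leaves gives $\sigma_i\simeq\mathcal D^{\ell_i}\sum_{j\in\mathcal T_i}g_j$. Thus $\sigma_1\simeq\sum_ig_i$, at the cost of $N$ states.

## 4 Solvability of Optimal Steady-State Regulation

We use two elementary facts throughout. Regular maps preserve $\simeq$ between bounded signals. Also, if $\dot e=-\beta(t)e+g$, where $g\simeq0$ and $\beta$ is continuous and periodic with positive mean, then $e\simeq0$.

Each agent first runs a Luenberger observer $\hat v_i\simeq v_i$ and feeds $F_i(I+W_i)^{\ell_i+1}\hat v_i$ to a collector. This gives agent 1 an estimate of $d$. Restricting the joint demand model to the orthogonal complement of its unobservable subspace gives

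$$d=Fv,\qquad \dot v=Wv,$$

with $W$ skew-symmetric, $(F,W)$ observable and $\dim v\le\bar nN$. With one more observer, agent 1 holds $\hat v\simeq v$, and hence $\hat d_j:=FW^j\hat v\simeq d^{(j)}$.

Put $M=R+\bar n$. Agent 1 generates a price $\lambda$ by the $M$-th order equation

$$(1+\varepsilon\,d/dt)^M\lambda=\mathrm{sat}(\mu). \tag{8}$$

Here $\mathrm{sat}$ is the projection onto $[-\Lambda,\Lambda]$, and $\varepsilon$ and $\mu$ are chosen below. The impulse response of (8) is nonnegative and has integral one. So for any continuous $\mu$, the signals $\lambda,\dots,\lambda^{(M)}$ are bounded and $\limsup|\lambda|\le\Lambda$.

Agent 1 feeds $\mathcal D^M\lambda$ to a broadcast, and each agent appends $\bar n$ local lags. Linear combinations of these states give agent $i$ signals

$$\hat\lambda_{i,j}\simeq\lambda^{(j)},\qquad 0\le j\le\bar n. \tag{9}$$

To choose $\mu$, agent 1 needs $M$ derivatives of $\Phi$ at the moving point $\lambda(t)$. Collecting them separately would take about $MN$ states. We instead integrate with respect to the price along the tree. The constants of integration are removed by periodically visiting a point where all derivatives are known to vanish.

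Let $\bar\Lambda=\Lambda+2$. Fix a smooth cutoff equal to one on $[-\Lambda-1,\Lambda+1]$ and supported in $(-\bar\Lambda,\bar\Lambda)$, and let $\psi_i$ be its product with $\phi_i$. By (6) and Assumption 2, $\psi_i\in C^{M+\Delta+2}$. Choose smooth nonnegative 1-periodic functions $\alpha,\beta,\chi$ such that

$$\beta\not\equiv0,\qquad \chi=0\text{ on }\operatorname{supp}\beta,\qquad \chi=1\text{ on }\operatorname{supp}\alpha,\qquad \alpha(t)+\alpha(t+\tfrac12)=1 .$$

Define the probe $p=\bar\Lambda+\chi(t)(\lambda-\bar\Lambda)$. By (9), agent $i$ holds $\hat p_i\simeq p$ and $\hat p_i'\simeq\dot p$. Introduce the states

$$\begin{aligned}\dot z_i&=-\beta z_i+\hat p_i'\Big[\psi_i^{(M+\ell_i+1)}(\hat p_i)+\sum_{j\in\mathrm{ch}(i)}z_j\Big],&&1\le i\le N,\\ \dot a_j&=-\beta a_j+\hat p_1'\,a_{j+1},&&0\le j<M,\end{aligned} \tag{10}$$

where $a_M=z_1$ and the $a_j$ belong to agent 1. Run a second copy of (10) with $\beta$ and $\chi$ shifted by half a period, and denote its outputs by $\tilde a_j$. Set

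$$\hat a_j=\alpha(t)a_j+\alpha(t+\tfrac12)\tilde a_j .$$

**Lemma 3.** For any continuous $\mu$, we have $\hat a_j\simeq\Phi^{(j)}(\lambda)$ for $0\le j\le M$.

**Proof.** Let $\Psi=\sum_i\psi_i$, and consider the bounded signals

$$z_i^\circ=\sum_{l\in\mathcal T_i}\psi_l^{(M+\ell_i)}(p),\qquad a_j^\circ=\Psi^{(j)}(p).$$

They vanish wherever $\beta\ne0$, because $p=\bar\Lambda$ there. By the chain rule they satisfy (10) with $p,\dot p$ in place of the estimates. Induction from the leaves gives $z_i\simeq z_i^\circ$. Downward induction on $j$ then gives $a_j\simeq a_j^\circ$.

On the support of $\alpha$ we have $p=\lambda$, and the shifted statement holds for the second copy. Hence $\hat a_j\simeq\Psi^{(j)}(\lambda)$. Finally, $|\lambda|<\Lambda+1$ for large $t$, and $\Psi=\Phi$ on that range. ∎

Differentiating $\Phi(\lambda^*)=d$ repeatedly gives

$$\lambda^{*(j)}=P_j\big(\Phi'(\lambda^*),\dots,\Phi^{(j)}(\lambda^*),\dot d,\dots,d^{(j)}\big),\qquad j\ge1,$$

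where $P_j$ is a universal polynomial in its arguments and the reciprocal of the first one. We replace the first argument by its maximum with $N/\bar h$. This preserves the identity and makes $P_j$ regular. Now choose

$$\mu=\lambda-\frac{\underline h}{N}(\hat a_0-\hat d_0)+\sum_{j=1}^M\binom Mj\varepsilon^jP_j(\hat a_1,\dots,\hat a_j,\hat d_1,\dots,\hat d_j). \tag{11}$$

Apart from the bounded input of (8), the system built so far is a cascade of equations that are linear in their own states. Its solutions therefore exist for all $t\ge0$. The blocks added later preserve this property.

**Lemma 4.** There is a public $\varepsilon^*>0$ such that, for $0<\varepsilon<\varepsilon^*$ and all initial states, $\hat\lambda_{i,j}\simeq\lambda^{*(j)}$ for all $i$ and $0\le j\le\bar n$.

**Proof.** Let $\mu^\circ(t,\lambda)$ be the right side of (11) with $\Phi^{(j)}(\lambda)$ and $d^{(j)}$ in place of their estimates. Lemma 3 gives $\mu\simeq\mu^\circ(t,\lambda)$. Moreover,

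$$\mu^*:=\mu^\circ(t,\lambda^*)=(1+\varepsilon\,d/dt)^M\lambda^* .$$

By (5), there is a public $C$ such that, for $\varepsilon\le1$, we have $|\mu^*|\le\Lambda-1+C\varepsilon$, and $\mu^\circ$ is Lipschitz in $\lambda$ with constant

$$c_0=1-\underline h/\bar h+C\varepsilon .$$

Take $\varepsilon$ so small that $|\mu^*|\le\Lambda$ and $c_0<1$. The error $e=\lambda-\lambda^*$ then satisfies

$$(1+\varepsilon\,d/dt)^Me=\mathrm{sat}(\mu)-\mu^*,\qquad |\mathrm{sat}(\mu)-\mu^*|\le c_0|e|+g,\qquad g\simeq0 .$$

For $0<b<1/\varepsilon$, the impulse response weighted by $\exp(bt)$ has integral $(1-\varepsilon b)^{-M}$. Choose $b$ below the decay rate of $g$ and so small that $c_1:=c_0(1-\varepsilon b)^{-M}<1$. The convolution formula gives

$$\sup_{s\le t}\exp(bs)|e(s)|\le C'+c_1\sup_{s\le t}\exp(bs)|e(s)|,$$

with $C'$ independent of $t$. Hence $e\simeq0$. The input of the error equation now decays exponentially, so $e^{(j)}\simeq0$ for $j\le M$. The claim follows from (9). ∎

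By the chain rule, agent $i$ now holds $\hat y_{i,j}\simeq y_i^{*(j)}$ for $j\le\bar n$. It remains to treat its zero dynamics.

In the normal form of the undisturbed agent, these read $\dot\eta_i=Z_i\eta_i+G_iy_i$, where the eigenvalues of $Z_i$ are the zeros. The state and input are linear functions of $\eta_i,y_i,\dots,y_i^{(\bar n)}$. Since $Z_i$ has no imaginary eigenvalue, the input $y_i^*$ gives a unique solution $\eta_i^*$ that is bounded on $\mathbb R$. It is the convolution of $y_i^*$ with an exponentially decaying two-sided kernel. It determines bounded signals $x_i^*,u_i^*$ with

$$\dot x_i^*=A_ix_i^*+B_iu_i^*,\qquad C_ix_i^*=y_i^* . \tag{12}$$

For a non-minimum-phase agent, $\eta_i^*$ depends on future prices and hence on the other agents' costs. The next lemma computes it within the same budget.

**Lemma 5.** With three collectors, $2\bar n$ broadcasts and at most $2\bar n$ further states per agent, every agent can hold $\hat\eta_i\simeq\eta_i^*$. The added maps are regular and 1-periodic in $t$, and the added states are bounded.

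**Proof.** We first express an average of $\eta_i^*$ as an integral over prices. Next we evaluate that integral through the network, once per period. Finally we use it to correct a local copy of the zero dynamics.

*The average.* Write $t=n+\tau$ with $n$ an integer and $0\le\tau<1$. Fix a smooth $\kappa\ge0$ with integral one, supported in $(0,\frac12)$. By the convolution formula,

$$\bar\eta_i(n):=\int_0^1\kappa(\tau)e^{-Z_i\tau}\eta_i^*(n+\tau)\,d\tau=\int_{\mathbb R}\mathcal K_i(s)\,\psi_i(\lambda^*(n+s))\,ds$$

for a public integrable kernel $\mathcal K_i$. Since $\Phi$ is increasing and $\Phi(\lambda^*)=d$, integration by parts gives

$$\psi_i(\lambda^*)=\int_{-\bar\Lambda}^{\bar\Lambda}\Big(\frac{\psi_i'}{\Phi'}\Big)'(\zeta)\,\big(\Phi(\zeta)-d\big)_+\,d\zeta .$$

Define the public, globally Lipschitz map

$$Q_i(x,v)=\int_{\mathbb R}\mathcal K_i(s)\,(x-Fe^{Ws}v)_+\,ds,$$

padded with zeros to dimension $\bar n$. Agent $i$ ignores the padded coordinates. By Fubini's theorem,

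$$\bar\eta_i(n)=\int_{-\bar\Lambda}^{\bar\Lambda}\Big(\frac{\psi_i''}{\Phi'}-\frac{\psi_i'\Phi''}{(\Phi')^2}\Big)(\zeta)\;Q_i(\Phi(\zeta),v(n))\,d\zeta . \tag{13}$$

*Its evaluation.* Choose disjoint closed intervals $I_1,\dots,I_N$ in $(0,\frac12)$. Choose smooth functions $\iota_i$ with disjoint supports in $(0,\frac12)$ and with $\iota_i=1$ on $I_i$. Let $\zeta(t)$ be a public smooth 1-periodic signal that runs from $-\bar\Lambda$ to $\bar\Lambda$ on each $I_i$.

Agent $i$ knows $\phi_i^{(j)}(\zeta(t))$ as a function of time. Three collectors therefore give agent 1 estimates of $\Phi^{(j)}(\zeta(t))$ for $j=0,1,2$. Using these and $\hat v$, it holds $\hat h_l\simeq h_l$ for $l=1,2$, where

$$h_1=\frac{1}{\Phi'(\zeta)}\sum_i\iota_i(\tau)\,Q_i\big(\Phi(\zeta),e^{-W\tau}v(t)\big),\qquad h_2=\frac{\Phi''(\zeta)}{\Phi'(\zeta)}\,h_1 .$$

Estimated denominators are again bounded below by $N/\bar h$. Agent 1 feeds the components of $\hat h_1,\hat h_2$ to $2\bar n$ broadcasts. Agent $i$ receives bounded signals $o_{il}$ with $\mathcal D^Ro_{il}=\hat h_l$.

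For $\tau\in I_i$, set $g_{i1}=\psi_i''(\zeta)\dot\zeta$ and $g_{i2}=-\psi_i'(\zeta)\dot\zeta$. Set both to zero otherwise. These functions of time are known to agent $i$, are of class $C^R$, and vanish near the ends of $I_i$. So agent $i$ holds

$$r_i=\sum_{l=1}^2\big[(1-d/dt)^Rg_{il}\big]\,o_{il}.$$

Integrate by parts $R$ times, and use (13) together with $e^{-W\tau}v(t)=v(n)$. This gives

$$\int_n^{n+1/2}r_i\,dt=\sum_{l=1}^2\int_{n+I_i}g_{il}\hat h_l\,dt=\bar\eta_i(n)+O(e^{-bn}) \tag{14}$$

for some $b>0$.

*The correction.* Agent $i$ runs

$$\begin{aligned}\dot{\hat\eta}_i&=Z_i\hat\eta_i+G_i\hat y_{i,0}-L\,\kappa(\tau-\tfrac12)\,e^{Z_i\tau}\delta_i,\\ \dot\delta_i&=\kappa(\tau)e^{-Z_i\tau}\hat\eta_i-r_i-L\,\kappa(\tau-\tfrac12)\,\delta_i,\end{aligned}$$

with a gain $L>0$. Put $\tilde\eta_i=\hat\eta_i-\eta_i^*$. The following identities hold up to errors that are exponentially small in $n$.

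In the first half of a period, $e^{-Z_i\tau}\tilde\eta_i$ is constant. By (14),

$$\delta_i(n+\tfrac12)=\delta_i(n)+\tilde\eta_i(n).$$

In the second half, $\delta_i$ is multiplied by $e^{-L}$, and $e^{-Z_i\tau}\tilde\eta_i-\delta_i$ is constant. Therefore

$$\delta_i(n+1)=e^{-L}\big(\delta_i(n)+\tilde\eta_i(n)\big),\qquad \tilde\eta_i(n+1)=e^{Z_i}\big(\delta_i(n+1)-\delta_i(n)\big).$$

As $L\to\infty$, this recursion tends to the nilpotent map $(\tilde\eta_i,\delta_i)\mapsto(-e^{Z_i}\delta_i,0)$. It is thus Schur stable for large $L$, and both sequences decay exponentially.

Between integer times, $\delta_i$ is bounded. It acts on $\tilde\eta_i$ only in the second half of a period, where it is exponentially small. Hence $\tilde\eta_i\simeq0$. ∎

We can now complete the design.

**Theorem 1.** Suppose Assumptions 1–3 hold. Then a design with controllers that are 1-periodic in $t$ solves the problem, with $y_i-y_i^*\to0$ exponentially. Its order is at most $C\bar n\Gamma$, and every agent other than agent 1 has at most $C\bar n\log(2\Delta)$ states. Here $C$ is an absolute constant.

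**Proof.** By Lemmas 4 and 5, agent $i$ holds $\hat x_i^*\simeq x_i^*$ and $\hat u_i^*\simeq u_i^*$. Detectability gives a Luenberger observer with $\hat x_i\simeq x_i$ and $\hat\omega_i\simeq\omega_i$. Choose $K_i$ so that $A_i+B_iK_i$ is Hurwitz, and apply

$$u_i=K_i(\hat x_i-\Pi_i\hat\omega_i-\hat x_i^*)+U_i\hat\omega_i+\hat u_i^* . \tag{15}$$

Let $\bar x_i=x_i-\Pi_i\omega_i-x_i^*$. By (12) and Assumption 3, $\dot{\bar x}_i\simeq(A_i+B_iK_i)\bar x_i$. Thus $\bar x_i\simeq0$ and $y_i-y_i^*=C_i\bar x_i\simeq0$. All states are bounded if the disturbances are.

The controllers have the form (4), and that of agent $i$ involves no cost other than $f_i$. They contain $2\bar n+1$ broadcasts, $O(\bar n)$ other states per agent, and $O(\bar nN+M)$ further states at agent 1. The bounds follow from Lemma 2, (6), $k^*\le1+\log_4\Delta$ and $N\le2\Gamma$. ∎

## 5 Minimality of the Order

The states near an agent determine the first few derivatives of the signal it tracks. Disjoint regions must therefore store the same information. The next lemma shows that these redundancies add up over all scales.

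**Lemma 6.** Let agents $2,\dots,N$ obey

$$\dot X_i=\Xi_i(t,X_i,m_{[i]}),\qquad m_i=H_i(t,X_i),\qquad o_i=O_i(t,X_i) \tag{16}$$

with fixed regular maps. Let $\Omega\subset\mathbb R^q$ be nonempty and open, and let $t_n\to\infty$. Suppose that for each $\theta\in\Omega$ there are a bounded continuous message $m_1$, a bounded solution of (16), and a scalar $C^q$ signal $g_\theta$ with bounded derivatives up to order $q$, such that

$$o_i(t)-g_\theta(t)\to0\quad(i\ge2),\qquad \big(g_\theta^{(j)}(t_n)\big)_{0\le j<q}\to\theta .$$

Then $\sum_{i\ge2}\dim X_i\ge\Gamma_q/192$.

**Proof.** For an integer $b$, let $\Omega_b$ be the set of $\theta$ for which the message, the solution and the derivatives are all bounded by $b$. By Baire's theorem, some $\Omega_b$ is dense in a cube. Fix this $b$ and this cube. The constants $C$ below do not depend on the small parameter $\delta>0$.

Take a product grid in the cube with spacing $\delta^{1/3}$ and with $n_\delta\ge\delta^{-1/3}/C$ values per coordinate. For each grid point, select $\theta\in\Omega_b$ within $\delta^{1/3}/8$ of it in every coordinate. This gives finitely many solutions. We may therefore choose one time $t_*$ among the $t_n$ such that, for all of them:

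- the tracking errors are at most $\delta$ on $[t_*,\infty)$;
- for $j<q$, the value $g_\theta^{(j)}(t_*)$ is within $\delta^{1/3}/4$ of the $j$-th grid coordinate.

*Locality.* Let $\rho<q$ be a nonnegative integer and $c$ a node with $1\notin\mathcal B(c,\rho)$. Consider two selected solutions, with parameters $\theta$ and $\theta'$, whose states at $t_*$ differ by at most $\delta$ at each node of $\mathcal B(c,\rho)$. Let $e_l(\tau)$ be the largest difference of their states on $\mathcal B(c,l)$ at time $t_*+\tau$. Regularity gives

$$e_\rho(\tau)\le\delta+C\tau,\qquad e_l(\tau)\le\delta+C\int_0^\tau e_{l+1}(s)\,ds\quad(l<\rho).$$

Hence $e_0(\tau)\le C(\delta+\tau^{\rho+1})$ for $\tau\le1$. Comparing the outputs at $c$, we obtain

$$|g_\theta-g_{\theta'}|\le C\delta\quad\text{on }[t_*,\,t_*+\delta^{1/(\rho+1)}].$$

The derivatives of order $\rho+1$ are bounded by $b$. So the Taylor polynomial of degree $\rho$ of this difference at $t_*$ obeys a bound of the same form. Rescale the interval to $[0,1]$ and use the equivalence of norms on polynomials of degree at most $\rho$. This gives

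$$|g_\theta^{(j)}(t_*)-g_{\theta'}^{(j)}(t_*)|\le C\delta^{1-j/(\rho+1)},\qquad 0\le j\le\rho .$$

For $j<(\rho+1)/2$ and small $\delta$, the right side is at most $C\delta^{1/2}<\delta^{1/3}/2$. The two grid points therefore agree in all these coordinates.

*Counting over scales.* Choose a grid point uniformly at random. Partition each state space into cubes of diameter $\delta$, and let $\hat X_i$ be the cube containing $X_i(t_*)$. With $\mathsf H$ denoting Shannon entropy,

$$\mathcal E_{-1}:=\sum_{i\ge2}\mathsf H(\hat X_i)\le\log(C/\delta)\sum_{i\ge2}\dim X_i . \tag{17}$$

Let $K=\lfloor\log_4q\rfloor$. Put $j_{-1}=0$ and $j_k=\lceil4^k/12\rceil$ for $0\le k\le K$. Let $Y_k$ consist of the first $j_k$ grid coordinates.

There are $\nu_k-1$ clusters $\mathcal C$ of level $k$ that do not contain node 1. By Lemma 1, each contains a ball of radius $\rho=\lfloor4^k/6\rfloor$. Every $j<j_k$ satisfies $j<4^k/12<(\rho+1)/2$. By the locality step, $Y_k$ is therefore a function of $\hat X_{\mathcal C}=(\hat X_i)_{i\in\mathcal C}$. The chain rule gives

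$$\mathsf H(\hat X_{\mathcal C}\mid Y_{k-1})=(j_k-j_{k-1})\log n_\delta+\mathsf H(\hat X_{\mathcal C}\mid Y_k).$$

Let $\mathcal E_k$ be the sum of $\mathsf H(\hat X_{\mathcal C}\mid Y_k)$ over these clusters. For $k\ge1$, they are disjoint unions of level-$(k-1)$ clusters that also avoid node 1. For $k=0$, they are the single nodes $2,\dots,N$. Subadditivity of conditional entropy gives

$$\mathcal E_{k-1}\ge(\nu_k-1)(j_k-j_{k-1})\log n_\delta+\mathcal E_k,\qquad 0\le k\le K .$$

We have $j_0=j_1=1$ and $j_k-j_{k-1}=4^k/16$ for $k\ge2$. Summing, and using $\nu_1\le\nu_0$ and $\mathcal E_K\ge0$, yields

$$\mathcal E_{-1}\ge\frac{\Sigma_K}{16}\log n_\delta .$$

Combine this with (17) and let $\delta\to0$. Then $\sum_{i\ge2}\dim X_i\ge\Sigma_K/48\ge\Gamma_q/192$ by Lemma 1. ∎

A single private cost supplies the family of signals that the lemma needs.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and that $d$ is nonconstant for some initial state allowed by (2). Then every design that solves the problem has order at least $\Gamma/192$. This remains true if each agent measures its full state.

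**Proof.** Set the disturbances to zero. By moving along the orbit of (2), fix an allowed initial state with $\dot d(0)\ne0$. Let $h=(\underline h+\bar h)/2$ and $\lambda_0=h\,d(0)/N$. Give agents $2,\dots,N$ the cost $hy^2/2$, which fixes their controllers.

For $a\in\mathbb R^N$, give agent 1 the cost determined by

$$\phi_1(\lambda)=\frac\lambda h+\vartheta(\lambda)\sum_{j=0}^{N-1}a_j\frac{(\lambda-\lambda_0)^j}{j!},$$

where $\vartheta$ is smooth, compactly supported and equal to one near $\lambda_0$. For small $a$ this cost is smooth and lies in $\mathcal F$. Let $\lambda_a^*$ be the optimal price. Differentiating (5) gives, for $t$ near zero,

$$\frac{\partial\lambda_a^*(t)}{\partial a_j}\Big|_{a=0}=-\frac hN\,\frac{\big(h\,d(t)/N-\lambda_0\big)^j}{j!}.$$

The right side vanishes to order exactly $j$ at $t=0$. Thus the map $a\mapsto\theta=(\lambda_a^{*(j)}(0))_{0\le j<N}$ has a nonsingular triangular Jacobian at $a=0$. The image of a small neighborhood of zero therefore contains an open set $\Omega$.

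The matrices $W_i$ are skew-symmetric, so there are times $t_n\to\infty$ with $e^{W_it_n}\to I$ for all $i$. The derivatives of $\lambda_a^*$ are bounded, and their values at $t_n$ converge to their values at zero.

For $i\ge2$, take $X_i=(x_i,\xi_i)$ and $o_i=hy_i$, and treat the fixed signal $d_i(t)$ as time dependence. These systems have the form (16). Since the design solves the problem, the states and $m_1$ are bounded, and $o_i-\lambda_a^*\to0$. Lemma 6 with $q=N$ completes the proof. ∎

**Remark 2.** For bounded $\bar n$, Theorems 1 and 2 determine the least order up to a constant factor on every connected graph. The lower bound requires no rate of convergence, no linearization and no limit on message dimension. The constants have not been optimized.

## 6 Extension to Leader-Following

Now suppose that agent 1 measures the state of a known leader

$$\dot v=Wv,\qquad g=Fv\in\mathbb R,\qquad v\in\mathbb R^q .$$

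A *distributed observer* consists of systems (16) for $i=1,\dots,N$, where the maps of agent 1 may also depend on $v$. It is *exact* if $o_i-g\to0$ for all $i$ and all initial states. Its order is $\sum_i\dim X_i$.

**Theorem 3.** Suppose Assumption 1 holds.

(i) If $-1$ is not an eigenvalue of $W$, there is an exact linear time-invariant observer of order at most $50\Gamma_q$, with at most $17+9\log_4q$ states at each agent. All its poles are at $-1$, and its errors decay exponentially.

(ii) If $W$ is skew-symmetric and $(F,W)$ is observable, every exact observer with regular maps and bounded solutions has order at least $\Gamma_q/192$.

**Proof.** For (ii), apply Lemma 6 with $\theta=(FW^jv(0))_{0\le j<q}$, which ranges over $\mathbb R^q$, and with times $t_n\to\infty$ such that $e^{Wt_n}\to I$.

For (i), put $K=\lfloor\log_4q\rfloor$ and $T=(I+W)^{-1}$. For any row vector $G$, a lag with input $\simeq Gv$ has state $\simeq GTv$, even if $v$ is unbounded. If $k^*\le K$, feed $FT^{-R}v$ to a broadcast. Lemmas 1 and 2 give the stated bounds.

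Suppose $K<k^*$. Pass $Fv$ down the shortest-path tree, with one lag at each of the $N$ agents. A center $c\in\mathcal V_K$ then holds $\sigma_0\simeq FT^{\ell_c+1}v$. By the Cayley–Hamilton theorem there are coefficients, depending on $c$, with

$$\sum_{n=0}^{q-1}\alpha_nT^n=T^{-R_K-\ell_c-2}.$$

Set $\alpha_n=0$ for $n\ge q$ and $\sigma_q=\pi_q=0$. For this center, introduce the lags

$$\begin{aligned}\dot\sigma_j&=-\sigma_j+\sigma_{j-1},&&1\le j<q,\\ \dot\pi_j&=-\pi_j+\pi_{j+1}+\alpha_{2j}\sigma_j+\alpha_{2j+1}\sigma_{j+1},&&0\le j<q .\end{aligned}$$

Place $\sigma_j$ and $\pi_j$ at distance $\lfloor j/8\rfloor$ from $c$ on its level-$K$ tail. The tail has more than $4^K/2>q/8$ nodes, so this is possible, and each node receives at most 16 lags. Agent $c$ now holds

$$\pi_0\simeq FT^{\ell_c+2}\sum_{n=0}^{q-1}\alpha_nT^nv=FT^{-R_K}v .$$

Feed these signals to the network of Lemma 2 at level $K$. Every agent obtains $o_i\simeq Fv$.

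The whole observer is a feedforward network of lags, with at most $1+16+9K$ at each agent. Since $\nu_K\ge2$, its order is at most

$$N+2q\nu_K+8\Sigma_{K-1}\le N+16\Sigma_K\le50\Gamma_q .\qquad ∎$$

**Remark 3.** Theorem 3 is consistent with [4]. The diffusive couplings considered there vanish at synchronization, so each agent has to generate the signal by itself. Here the couplings keep carrying the signal in steady state.

**Remark 4.** Suppose the agents (1) satisfy Assumption 3 and are minimum-phase. Apply (i) to $F(I+W)^{\bar n}v$ and append $\bar n$ lags per agent, which gives the required derivatives of $g$. Each agent can then integrate its stable zero dynamics and use (15). This achieves $y_i-g\to0$ by linear time-invariant control with $O(\Gamma_q+\bar nN)$ states.

## 7 Examples

*Example 1.* On a path or a ring, $\gamma_m=\lceil N/(2m+1)\rceil$, so

$$\Gamma_q=\Theta\big(N\log(2\min\{q,N\})\big).$$

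For agents of bounded dimension, constant demands need $O(N)$ states [1]. Once a single demand contains a sinusoid, the least order is $\Theta(N\log N)$.

On a square grid, $\gamma_m=O(N/(m+1)^2)$ for $m\le2\sqrt N$, and $\gamma_m=1$ for larger $m$. Hence $\Gamma_q=\Theta(N)$ uniformly in $q$. Both problems are then solved with a bounded average number of states per agent, whatever the order of the leader.

*Example 2.* The constants can be much smaller on a particular graph. Take a path with $N=3^K$ agents and the informed agent in the middle. For $k=K,\dots,1$, let the center of each block of $3^k$ agents feed the centers of its three sub-blocks through $3^{k-1}$ lags each. Every stage uses $N$ lags, and every agent is reached through $r=(N-1)/2$ lags. The input $F(I+W)^rv$ gives an exact observer of order $N\log_3N$.

For $N=243$ and a leader consisting of a constant and 50 harmonics, this is $1215$ states. A copy of the leader at each uninformed agent takes $242\cdot101=24442$ states.

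The internal signals need not be large. Use lags with transfer function $a/(s+a)$ and the input $F(I+W/a)^rv$. In steady state, a harmonic of frequency $\varpi$ is then amplified by at most $(1+\varpi^2/a^2)^{r/2}$ anywhere in the network. This is at most $\sqrt e$ when $a\ge\varpi\sqrt r$.

## 8 Conclusions

For Lipschitz controllers with one-hop messages, a sum of covering numbers of the graph determines, up to constant factors, how many states exact regulation needs. This was shown for leader-following with a common scalar output, and for resource allocation with oscillating demands, smooth private costs and possibly non-minimum-phase agents of bounded dimension. The constructions use a fixed known graph and exact models. The allocation controller also uses a common clock, a coordinating agent and high derivatives of the costs. Sharp constants, switching graphs and leaders with a different output for each follower remain open.
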